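# A Square-Root Law for Load-Step Peaks under Linear or Passivating Plug-and-Play Control of DC Microgrids with Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plug-and-play voltage controller must be stable in every microgrid, and it should keep the voltage peak after a load step small. Without latency, the port-Hamiltonian controller of Strehle et al. makes the small-signal peak arbitrarily small. We determine what remains possible with a control latency $T$. Consider the linearized model with filter parameters $R,L,C$, incremental load conductance $g\ge0$, and lines whose ratio of resistance to inductance is at least $\rho$. The load step is not measured separately from the line currents. Among all linear time-invariant local controllers that are stable in every microgrid, the least peak per ampere lies between $(1-\eta)Z_*$ and $(1+2\eta)Z_*$, where

$$Z_*=\Big[\frac CL+\frac{2C(g+C\rho)}{T}\Big]^{-1/2},\qquad \eta=\max\Big\{\frac{T}{CZ_*},\frac{RT}{L}\Big\},$$

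provided that $\eta\le1/4$. For $g+C\rho>0$ and $T\to0$, the optimum is thus of order $\sqrt T$, whereas a unit designed to run alone achieves order $T$. The lower bound does not assume passivity. The upper bound comes from an explicit controller with integral action. For nonlinear and time-varying controllers that make the unit passive, we prove the same asymptotic lower bound for steps of any size, with $\rho=0$ and with $g$ an upper sector bound on a passive load.

## I. Introduction

DC microgrids are assembled from *distributed generation units* (DGUs), each consisting of a converter, a filter and a local load. Units join and leave during operation, so their primary voltage controllers are designed to be stable in any network [1]–[4].

Strehle et al. [1] obtain such a controller by making each DGU passive and adding *integral action* (IA). Their result holds for every integral gain, and the small-signal peak after a load step tends to zero as this gain grows (Remark 2). In their model, plug-and-play operation therefore places no limit on the peak. A real controller, however, acts only after a latency, and we ask how far the peak can then be reduced by any redesign.

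Stability conditions weaker than passivity are given in [5]–[7]. In particular, the margin $g+C\rho$ used below appears in the work of Belk et al. [5]. Several obstructions are also known. Delay can destroy the passivity of a converter [8], and relative degree restricts passivity certificates [9]. Cascaded PI control limits the passivity indices [10], and delayed droop control limits the number of units [11].

The closest results come from haptics. Colgate and Schenkel [12] bound the stiffness of a passive sampled spring by twice the physical damping divided by the sampling period. Kenanoglu and Patoglu [13] show that no causal controller makes a series elastic actuator passively stiffer than its spring. These are mechanical counterparts of the terms $2g/T$ and $1/L$ in our formula.

These obstructions leave two gaps. (G1) They concern a certificate or a controller structure, so a different design might avoid them. (G2) They do not determine the best attainable voltage transient. To our knowledge, no published result closes both.

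In summary, for small latency and passive loads, this paper contributes:

- (a) a lower bound on the small-signal peak of every linear time-invariant plug-and-play controller, without assuming a passive closed loop;
- (b) a controller with IA that asymptotically attains this bound, including its constant;
- (c) a large-signal lower bound for all causal controllers that make the DGU passive, as [1] requires.

## II. Preliminaries and Basic Procedure

We write $\mathbb C_+$ for the open right half-plane, $\hat y$ for the Laplace transform of $y$, and $*$ for convolution on $[0,t]$.

### A. Standard Facts

**(F1)** Let $H$ be analytic in $\mathbb C_+$ with $\operatorname{Re}H\ge0$, real on $(0,\infty)$, and such that $sH(s)\to1$ as real $s\to\infty$. By the Herglotz–Nevanlinna theorem [14, Ch. 3], $H=\hat h$ with

$$h(t)=\int_{[0,\infty)}\cos(\nu t)\,d\mu(\nu)\tag{1}$$

for a probability measure $\mu$.

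**(F2)** If $y$ is bounded and continuous, and $\hat y(s)=O(s^ne^{-sT})$ for some $n$ as real $s\to\infty$, then $y=0$ on $[0,T]$. Indeed, a continuous function $k$ on $[0,T']$ vanishes if $\int_0^{T'}e^{mt}k(t)\,dt$ is bounded over $m\in\mathbb N$ [15, Sec. VI.5]. Apply this to $k(t)=y(T'-t)$ for each $T'<T$.

**(F3)** Let a real transfer matrix $\Pi$ be analytic in $\mathbb C_+$, and bounded and continuous on its closure. If $\Pi+\Pi^*$ is positive semidefinite (definite) on the imaginary axis, the same holds in $\mathbb C_+$ by Poisson's formula. By causality and Parseval's identity, $\int_0^ty^{\mathsf T}(\Pi y)\ge0$ for all locally square-integrable $y$.

**(F4)** A linear autonomous retarded functional differential equation with bounded delay is exponentially stable if it has no nonzero solution $e^{st}\xi$ with $\operatorname{Re}s\ge0$ [16, Ch. 7].

### B. A Sampling Inequality

Put $t_k=(2k+1)\pi/2$ and $c_k=6/t_k^4$ for $k\ge0$. Then $\sum c_k=1$ and $\sum c_kt_k^2=3$. Define

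$$\Lambda y=\sum_{k\ge0}(-1)^kc_k\,y(t_k),\qquad\text{so that}\quad \Lambda y\le\sup_t|y(t)|.$$

Alternating sums of this kind are classical in proofs of Bernstein's inequality [17]. The function $f$ below is the cubic Euler spline, known from the Landau–Kolmogorov problem [18].

**Lemma 1.** *Every $h$ of the form (1) satisfies*

$$\Lambda(h*h)\ge\frac32-\int\min\{\nu^2,6\}\,d\mu(\nu).$$

*Proof.* Let $f(\nu)=\sum(-1)^kc_k\sin(\nu t_k)$. Then $-f''/3$ is the Fourier series of the triangular wave that equals $\nu$ on $[-1,1]$ and changes sign under a shift by $2$. Also $f(0)=f'(1)=0$. Hence $f'(\nu)=\frac32(1-\nu^2)$ on $[-1,1]$, and $|f'|\le\frac32$ everywhere. For $\nu>0$ we have $f''(\nu)\ge-3\nu$, so

$$f'(\nu)\ge\tfrac32(1-\nu^2),\qquad f(\nu)/\nu\ge\tfrac32-\tfrac12\nu^2.$$

Define $F$ by $F(\nu^2)=\nu f(\nu)$. Then

$$F'(\nu^2)=\tfrac12\big(f'(\nu)+f(\nu)/\nu\big)\ge\max\{\tfrac32-\nu^2,-\tfrac32\}.$$

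For $\nu_1\ne\nu_2$, the convolution of $\cos\nu_1t$ and $\cos\nu_2t$ is

$$\frac{\nu_1\sin\nu_1t-\nu_2\sin\nu_2t}{\nu_1^2-\nu_2^2}.$$

Applying $\Lambda$ gives the mean of $F'$ between $\nu_1^2$ and $\nu_2^2$. This mean is at least

$$\max\Big\{\frac32-\frac{\nu_1^2+\nu_2^2}2,-\frac32\Big\}\ge\frac32-\frac{\min\{\nu_1^2,6\}+\min\{\nu_2^2,6\}}2 .$$

The case $\nu_1=\nu_2$ follows by continuity. Now integrate against $\mu\otimes\mu$. Fubini's theorem applies because the convolution is bounded in modulus by $t$ and $\sum c_kt_k<\infty$. ∎

### C. Basic Procedure

Stability in all networks keeps a certain transfer function off the negative real axis, so its square root has the form (F1). The step response is then essentially $h*h$. Latency fixes $h$ on $[0,T]$, which bounds the integral in Lemma 1. For the converse, we make the DGU emulate a capacitor in parallel with a small inductor.

## III. Modeling

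### A. DGU Model

We use the model of [1]. Let $v$, $i$ and $u$ be the bus voltage, filter current and converter voltage, each written as *equilibrium value minus actual value*. Thus $v=V^*-V$ is positive during a dip. Then

$$L\dot i=-Ri-v+u,\qquad C\dot v=i-\phi(v)+d,\tag{2}$$

where $R,L,C>0$ and $d$ is the additional current drawn from the bus. For a ZIP load with conductance $Y_{\rm L}$ and constant power $P_{\rm L}$,

$$\phi(v)=\Big(Y_{\rm L}-\frac{P_{\rm L}}{VV^*}\Big)v.$$

Except in Section V-C, we linearize this to $\phi(v)=gv$, with $g=Y_{\rm L}-P_{\rm L}/V^{*2}$.

**Assumption 1.** $g\ge0$. This follows from the load condition of [1].

Write $a=R/L$, $\gamma=g/C$ and $\omega_0^2=1/(LC)$. For $u=0$, the admittance $\hat d/\hat v$ is

$$Y_0(s)=Cs+g+\frac1{Ls+R}.$$

### B. Electrical Line Model

Let $B$ be the incidence matrix of the network. With the same sign convention,

$$\ell_e(\dot i_e+\rho_ei_e)=(B^{\mathsf T}v)_e,\qquad d_k=w_k-\sum_eB_{ke}i_e.\tag{3}$$

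Line $e$ has inductance $\ell_e>0$ and resistance $\ell_e\rho_e>0$, and $w_k$ is an unannounced extra load current at bus $k$. Fix $\rho\ge0$. A line is *admissible* if $\rho_e\ge\rho$. The choice $\rho=0$ admits all lines, as in [1].

### C. Controller Model

**Assumption 2.** The controller measures at most the local signals $i$, $v$ and $d$, and acts with latency $T>0$. In particular, it has no separate sensor for $w$.

A *linear controller* has the form

$$\hat u=e^{-sT}(K_1\hat i+K_2\hat v+K_3\hat d),$$

where the real transfer functions $K_j$ are analytic and polynomially bounded in some right half-plane. Derivatives, predictors and unstable controllers are allowed. The closed-loop impedance $\hat v/\hat d$ is

$$Z=\frac{D+e^{-sT}K_3}{(Cs+g)D+1-e^{-sT}K_2},\qquad D=Ls+R-e^{-sT}K_1.\tag{4}$$

## IV. Problem Formulation

Call a microgrid *weakly stable* if its transfer matrix from $w$ to $v$ extends analytically to $\mathbb C_+$. A linear controller is *plug-and-play* if every microgrid built from copies of the controlled DGU and admissible lines is weakly stable. The single DGU counts as a microgrid.

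Apply a unit step in $w_k$ to a microgrid at rest. Let $J$ be the supremum of $|v_k(t)|$ over time, buses and all these microgrids. Let $J_0\le J$ be the peak of the single DGU. Define

$$\omega_*^2=\omega_0^2+\frac{2(\gamma+\rho)}T,\qquad Z_*=\frac1{C\omega_*},\qquad\theta=\omega_*T,\qquad\eta=\max\{\theta,aT\}.$$

These definitions give

$$\frac{\rho}{\omega_*}\le\frac\theta2,\qquad\gamma T+\frac{\omega_0^2T^2}2\le\frac{\theta^2}2.\tag{5}$$

**Proposition 1.** *Consider the linearized model under Assumptions 1 and 2, with $\eta\le1/4$. Every linear plug-and-play controller satisfies*

$$J\ge J_0\ge(1-\eta)Z_*.$$

*Conversely, one such controller measures only $v$, gives exponential stability and zero steady-state error in all these microgrids, and satisfies $J\le(1+2\eta)Z_*$.*

*Proof.* The lower bound follows from Proposition 2 below and (5), since $\theta^2+\frac34\theta\le\eta$. If $\rho=0$, apply (6) to lines with a positive ratio and let that ratio tend to zero.

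For the upper bound, use Proposition 3 below. As $\alpha,\varepsilon\to0$, (5) shows that the limit of $\kappa/C$ is at least

$$e^{-aT}\omega_0^2+\frac2T\Big(\gamma+\rho\big(1-\tfrac12\theta^2\big)\Big)\ge e^{-\eta}\omega_*^2 .$$

The limit of the bound (12) is therefore at most $(e^{\eta/2}+\eta e^\eta)Z_*<(1+2\eta)Z_*$. ∎

**Remark 1.** A DGU designed only to run alone does much better. Put $Q=(1+\varepsilon s)^{-2}e^{-sT}$. The internal model controller [19]

$$\hat u=-\frac{(Ls+R)Y_0Q}{1-Q}\hat v$$

stabilizes the single DGU and gives $Z=(1-Q)/Y_0$. The step response of $1/Y_0$ is $1/C$-Lipschitz, since the energy of its impulse response does not increase. Moreover, $Q$ is the transform of a probability density with mean $T+2\varepsilon$. Hence $J_0\le(T+2\varepsilon)/C$. In contrast, if $g+C\rho>0$, then

$$Z_*\sim\sqrt{\frac{T}{2C(g+C\rho)}}\qquad(T\to0).$$

Three problems remain: (P1) proving the lower bound, (P2) constructing the controller, and (P3) deciding whether a nonlinear passivating design can do better than a linear one.

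## V. Limits of Plug-and-Play Voltage Control

### A. Lower Bound for Linear Controllers

**Proposition 2.** *Let $\rho>0$ and $\theta\le1$. Suppose that a linear controller makes the single DGU weakly stable, together with one of the following families of microgrids of identical DGUs:*

1. *two DGUs joined by one line with ratio $\rho$, for every inductance $\ell>0$;*
2. *all connected microgrids whose lines are copies of one fixed line with ratio $\rho$ and inductance $\ell$.*

*Then*

$$J_0\ge\Big(1-\theta^2-\frac{3\rho}{2\omega_*}\Big)Z_*.\tag{6}$$

In the second case the controller may know the line exactly. The bound is then forced by the freedom in size and topology alone.

*Proof. Step 1: the square root.* The function $\Phi=CZ/(s+\rho)$ is analytic in $\mathbb C_+$. By (4), for some $n$,

$$Z-1/Y_0=O(s^ne^{-sT})\quad\text{as real }s\to\infty.\tag{7}$$

In particular, $s^2\Phi(s)\to1$, and $\Phi$ is not constant.

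On an eigenvector of $BB^{\mathsf T}$ with eigenvalue $\lambda>0$, the network transfer matrix acts as

$$\frac{Z}{1+\lambda\Phi/(C\ell)}.$$

If $\Phi(s_0)=-C\ell/\lambda$, then $Z(s_0)\neq0$ and $s_0$ is a pole. So $\Phi$ omits this value in $\mathbb C_+$.

In the first family, $\lambda=2$ and the omitted values fill $(-\infty,0)$. In the second family they are dense in $(-\infty,0)$, because the Cartesian product of $m$ paths with $m'$ vertices has the eigenvalue $m(2-2\cos(\pi/m'))$. Since $\Phi(\mathbb C_+)$ is open, it avoids $(-\infty,0]$ in both cases.

The principal root $H=\sqrt\Phi$ therefore satisfies (F1), so $H=\hat h$ with $h$ as in (1). From $Z/s=(1+\rho/s)H^2/C$, the step response of the single DGU is given by

$$Cv(t)=(h*h)(t)+\rho\int_0^th*h.\tag{8}$$

*Step 2: the first $T$ seconds.* For real $s>0$, put

$$A_1=s+\rho,\qquad A_2=Y_0/C=s+\gamma+\frac{\omega_0^2}{s+a}.$$

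The uncontrolled counterpart of $H$ is

$$H_0=\frac1{\sqrt{A_1A_2}}=\frac2\pi\int_0^{\pi/2}\frac{d\vartheta}{A_1\cos^2\vartheta+A_2\sin^2\vartheta}.$$

Let $\sigma=\sin^2\vartheta$ and $\beta=(1-\sigma)\rho+\sigma\gamma\ge0$. The integrand is $\hat y$, where

$$\dot y=-\beta y-\sigma\omega_0^2\xi,\qquad\dot\xi=y-a\xi,\qquad y(0)=1,\quad\xi(0)=0.$$

The quantity $y^2+\sigma\omega_0^2\xi^2$ does not increase. Thus $|y|\le1$ and $|\xi|\le t$, which give $1-y\le\beta t+\sigma\omega_0^2t^2/2$.

The average of $\sigma$ over $\vartheta$ is $1/2$. Hence $H_0=\hat h_0$ for a bounded continuous $h_0$ with

$$1-h_0(t)\le\frac{(\gamma+\rho)t}2+\frac{\omega_0^2t^2}4.$$

By (7), the difference $H-H_0=(H^2-H_0^2)/(H+H_0)$ decays as required in (F2). So $h=h_0$ on $[0,T]$, and

$$1-h(t)\le\omega_*^2Tt/4\qquad(0\le t\le T).\tag{9}$$

*Step 3: a truncated moment.* For $x\ge0$, with $\sin x/x=1$ at $x=0$, we claim

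$$\tfrac12\min\{x^2,6\theta^2\}\le1-\cos x+4\theta^2\Big(1-\frac{\sin x}x\Big).$$

For $x^2\le6\theta^2\le6$, Taylor's bounds give $1-\cos x\ge x^2/2-\theta^2x^2/4$ and $1-\sin x/x\ge7x^2/60$, which suffice. The right side increases on $[0,\pi]$, so the claim holds up to $\pi$. For $x\ge\pi$ it follows from $\sin x/x\le1/(2\pi)<1/4$.

Set $x=\nu T$ and integrate against $\mu$. By (9), the integral of $1-\cos\nu T$ is at most $\theta^2/4$. By averaging (9) over $[0,T]$, the integral of $1-\sin(\nu T)/(\nu T)$ is at most $\theta^2/8$. Therefore

$$\int\min\{(\nu/\omega_*)^2,6\}\,d\mu(\nu)\le\tfrac12+\theta^2.$$

*Step 4: the peak.* Put $\tilde h(t)=h(t/\omega_*)$. Lemma 1 gives $\Lambda(\tilde h*\tilde h)\ge1-\theta^2$. By (8),

$$\frac{v(t/\omega_*)}{Z_*}=(\tilde h*\tilde h)(t)+\frac\rho{\omega_*}\int_0^t\tilde h*\tilde h.$$

The last integral has modulus at most $t^2/2$. Applying $\Lambda$ and using $\sum c_kt_k^2=3$ proves (6). ∎

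### B. Matching Voltage Controller

We use a multiplier to exploit the line resistance, an idea familiar from scale-free design [7]. We combine it with the delay loop of repetitive control [20].

Let $\theta\le1$, and choose $\varepsilon>0$ and $0<\alpha\le1/(2T)$. Define

$$M=1+\frac\rho{s+\alpha},\qquad E=1+\varepsilon s-e^{-sT},\qquad X=\frac\rho{s+\alpha}\Big(g-C\alpha+\frac1{Ls+R}\Big).$$

Let $\chi$ be the impulse response of $X$, and put

$$b_1=L\chi(T),\qquad b_0=L\big(\dot\chi(T)+(a+\alpha)\chi(T)\big),$$

$$G=g+C\rho\Big(1-\gamma T-\alpha T-\frac{\omega_0^2T^2}2\Big),\qquad\kappa=\frac{e^{-aT}}L+\frac{2G}{T+\varepsilon}.$$

By (5), $G\ge0$. The controller is

$$\begin{aligned}
\varepsilon\dot z(t)&=v(t)-z(t)+z(t-T),\\
q(t)&=ae^{-aT}\Big(\varepsilon z(t)+\int_{t-T}^tz\Big)+2G\big(L\dot z(t)+Rz(t)\big),
\end{aligned}\tag{10}$$

$$\hat u=-e^{-sT}\,\frac{(s+\alpha)\hat q-(b_1s+b_0)\hat v}{s+\alpha+\rho}.\tag{11}$$

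The value of $\dot z$ in $q$ is taken from the first equation, so no measurement is differentiated. Equation (11) is realized as a stable first-order filter followed by the delay. The first bracket in $q$ has derivative $v$ and supplies the IA.

**Proposition 3.** *Consider any linearized microgrid with admissible lines. Let every DGU satisfy $g\ge0$ and $\theta\le1$ and use (10)–(11). The DGUs share $\alpha$ and $\rho$, and all their other parameters may differ. Then the microgrid is exponentially stable and has zero steady-state voltage error under constant $w$. A unit step in $w_k$ gives*

$$\sup_t|v_k(t)|\le\frac1{\sqrt{C_k\kappa_k}}+\frac{2\rho}{\kappa_k}.\tag{12}$$

*For $\rho=0$, each controlled DGU is passive from $d$ to $v$.*

*Proof. Step 1: the DGU.* We have $|\chi(t)|\le\rho(g+C\alpha+t/L)$ and $\ddot\chi+(a+\alpha)\dot\chi+a\alpha\chi=0$. Splitting $\chi$ at time $T$ gives

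$$X=X_0+e^{-sT}\frac{b_1s+b_0}{(s+\alpha)(Ls+R)},\qquad X_0=\int_0^T\chi(t)e^{-st}dt,$$

with $|X_0|\le g+C\rho-G$ for $\operatorname{Re}s\ge0$. Furthermore,

$$MY_0=Cs+g+C\rho+\frac1{Ls+R}+X,\qquad\hat q=\Big(\frac{ae^{-aT}}s+\frac{2G(Ls+R)}E\Big)\hat v.$$

The closed-loop admittance $Y=1/Z$ therefore satisfies

$$MY=Cs+g+C\rho+X_0+\frac1{Ls+R}+\frac{ae^{-(s+a)T}}{s(Ls+R)}+\frac{2Ge^{-sT}}E.$$

Put

$$W=\frac{e^{-sT}}{1+\varepsilon s},\qquad N=\frac1L\int_0^T(e^{-at}-e^{-aT})e^{-st}dt.$$

Regrouping gives

$$MY=Cs+\frac\kappa s+Y_1,\tag{13}$$

$$Y_1=N+(g+C\rho-G+X_0)+G\Big(\frac{1+W}{1-W}-\frac2{(T+\varepsilon)s}\Big).$$

On the closed right half-plane, $|W|<1$ except at $s=0$, where the singularity of the last bracket is removable. Hence $Y_1$ is bounded and analytic there. Its second and third terms have nonnegative real part on the imaginary axis. Also $N(0)>0$, and two integrations by parts give, for $\omega\ne0$,

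$$\operatorname{Re}N(j\omega)=\frac a{L\omega^2}\Big[e^{-aT}(1-\cos\omega T)+a\int_0^Te^{-at}(1-\cos\omega t)\,dt\Big]>0.$$

By (F3), $\operatorname{Re}Y_1>0$ for $\operatorname{Re}s\ge0$. If $\rho=0$, then $M=1$, and (13) shows passivity.

*Step 2: the lines.* Put $Y_e=M/(\ell_e(s+\rho_e))$, which is stable and strictly proper. For $\operatorname{Re}s\ge0$ we have $\operatorname{Re}M>0$ and

$$\frac1{\ell_eY_e}=s+\frac{\rho\alpha}{s+\alpha+\rho}+\frac{\rho_e-\rho}M.$$

Every term has nonnegative real part. Since $\rho_e>0$, one of the last two has positive real part. Thus $\operatorname{Re}Y_e>0$, and

$$\Pi=\operatorname{diag}(Y_{1,j})+B\operatorname{diag}(Y_e)B^{\mathsf T}$$

satisfies (F3) with $\Pi+\Pi^*\succ0$. With $\hat y=\hat v/M$, the network equations become

$$\big(\operatorname{diag}(C_js+\kappa_j/s)+\Pi\big)\hat y=\hat w.\tag{14}$$

*Step 3: stability.* The closed loop is a retarded equation. Consider a solution $e^{st}\xi$ with $w=0$ and $\operatorname{Re}s\ge0$.

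If $s\ne0$, then $E$, $Ls+R$, $s+\alpha+\rho$ and $s+\rho_e$ are nonzero. All states are therefore determined linearly by $v$. The matrix in (14) has positive definite Hermitian part, so $v=0$ and $\xi=0$.

If $s=0$, then (10) gives $v=0$. Equations (3) and (2) give $i_e=0$, $i=0$ and $u=0$. Then (11) gives $q=0$ and a zero filter state. Finally, $q=(ae^{-aT}(T+\varepsilon)+2GR)z$ gives $z=0$.

Exponential stability follows from (F4). Under constant $w$ the state converges to a constant, and (10) forces $v=0$ there.

*Step 4: the peak.* Let $w$ be a unit step at bus $k$, and put $\psi_j=\int_0^ty_j$. Multiply the time-domain form of (14) by $y^{\mathsf T}$ and integrate. By (F3),

$$\sum_j\big(C_jy_j^2+\kappa_j\psi_j^2\big)\le2\psi_k.$$

Hence $|y_k|\le(C_k\kappa_k)^{-1/2}$ and $0\le\psi_k\le2/\kappa_k$. Finally,

$$v_k(t)=y_k(t)+\rho\Big(\psi_k(t)-\alpha\int_0^te^{-\alpha(t-t')}\psi_k(t')\,dt'\Big).$$

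Both terms in the bracket lie in $[0,2/\kappa_k]$, which proves (12). ∎

**Remark 2.** Without latency, the controller of [1], with damping $r_1$ and integral gain $k_{\rm I}$, gives

$$Y=Cs+\frac{k_{\rm I}}s+g+\frac1{Ls+r_1}.$$

Step 4 with $M=1$ yields $J\le(Ck_{\rm I})^{-1/2}$ for every $k_{\rm I}>0$. With small latency, the best linear controller achieves asymptotically this value with $k_{\rm I}$ replaced by $1/L+2(g+C\rho)/T$.

### C. Nonlinear Passivating Controllers

We return to the nonlinear model (2), started from $i=v=0$. A *causal controller with latency $T$* is any rule producing a locally integrable $u$ whose values on $[0,t+T]$ are determined by the measurements on $[0,t)$, for each $t\ge0$. It may be nonlinear, time-varying, adaptive or sampled.

The controller is *passivating* if

$$\int_0^tv(t')\,d(t')\,dt'\ge0$$

for all $t$ and all piecewise continuous $d$. This holds whenever the closed loop has a storage function that is minimal at the initial equilibrium, as required in [1].

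**Proposition 4.** *Let $\phi$ be locally Lipschitz with $0\le v\phi(v)\le\bar gv^2$. Put*

$$\bar\omega^2=\frac1{LC}+\frac{2\bar g}{CT},$$

*and assume $\bar\omega T\le1/4$. Under every passivating causal controller with latency $T$, the response to a step $d=\Delta>0$ satisfies*

$$\sup_tv(t)\ge\frac\Delta{C\bar\omega}\sqrt{1-2\sqrt{\bar\omega T}}.$$

*Proof.* Choose units in which $C=\bar\omega=\Delta=1$. Then $T\le1/4$ and

$$\bar gT+\frac{T^2}{2L}=\frac{T^2}2.\tag{15}$$

Let $(i,v)$ be the step response, and put $\psi(t)=\int_0^tv$ and $m(t)=\max_{[0,t]}v\ge0$.

*Step 1: a probe during the latency.* Fix $t\ge0$ and $c\ge0$. Consider a second experiment that agrees with the step until time $t$. On $[t,t+T]$ its control $u$ is unchanged. We can therefore prescribe a continuous, piecewise linear voltage there and obtain the required piecewise continuous $d$ from (2).

Move the voltage to $-c$ within a short time $\delta$, hold it there, and return it to $0$ during the last $\delta$ of the interval. Passivity gives, as $\delta\to0$,

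$$0\le\psi(t)-\tfrac12v(t)^2+\bar gTc^2+c\int_t^{t+T}i_c,$$

where $i_c$ is the limiting filter current. Write $\bar m=m(t+T)$. For $t'\in[t,t+T]$, (2) gives

$$i_c(t')-i(t')=\frac1L\int_t^{t'}e^{-a(t'-t'')}\big(v(t'')+c\big)dt''\le\frac{t'-t}L(\bar m+c),$$

and also

$$\int_t^{t+T}i\le v(t+T)-v(t)-T+\bar gT\bar m.$$

With (15), we obtain

$$0\le\psi(t)-\tfrac12v(t)^2+c\Big(v(t+T)-v(t)-T+\frac{T^2}2\bar m\Big)+\frac{T^2}2c^2.$$

Taking $c=0$ shows that $2\psi\ge v^2$. Minimizing over $c\ge0$ gives

$$T-v(t+T)+v(t)\le T\sqrt{2\psi(t)-v(t)^2}+\frac{T^2}2\bar m.\tag{16}$$

*Step 2: iteration.* Put $m_n=m(nT)$ and $\Psi_n=T\sum_{k=1}^nm_k$. Apply (16) at a time $t\le nT$ with $v(t)=m_n$. Since $\psi(t)\le\Psi_n$, we get $2\Psi_n\ge m_n^2$ and

$$T-m_{n+1}+m_n\le T\sqrt{2\Psi_n-m_n^2}+\frac{T^2}2m_{n+1}.\tag{17}$$

If $\sup v\ge1-T/4$, the claim holds. Otherwise define $r_n\ge0$ by

$$r_n^2=2\Psi_n-m_n^2+T(1-m_n).$$

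By (17),

$$r_{n+1}^2-r_n^2=(m_{n+1}+m_n)(T-m_{n+1}+m_n)\le2Tm_{n+1}r_n+T^2m_{n+1}^2.$$

Hence $r_{n+1}\le r_n+Tm_{n+1}$. Since $r_0=\sqrt T$, it follows that $r_n\le p_n:=\sqrt T+\Psi_n$. Using $1-m_n\ge T/4$, we find

$$m_n^2\ge2\Psi_n+\frac{T^2}4-p_n^2=1-2\sqrt T+\frac{T^2}4-(1-p_n)^2.$$

Because $\dot v(0)=1$, we have $m_1>0$. So $p_n$ increases from $\sqrt T<1$ to infinity in steps of at most $T$. Some $n$ therefore has $|1-p_n|\le T/2$, and then $m_n^2\ge1-2\sqrt T$. ∎

**Remark 3.** For a linear load $\phi(v)=\bar gv$, Proposition 3 with $\rho=0$ attains this bound asymptotically as $T\to0$. For such loads, nonlinear passivating designs thus gain nothing at leading order.

**Remark 4.** The ZIP loads admitted in [1] satisfy the sector condition with $\bar g=Y_{\rm L}$ for $V\ge0.7V_0$, where $V_0$ is the nominal voltage. The probes never take $V$ below the lowest value of the step response. Proposition 4 therefore applies to these loads whenever the step response stays in that range.

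## VI. Numerical Example

We evaluate the bounds for DGU 4 of [1] after its load increase:

- The filter has $R=0.2\ \Omega$, $L=1.8$ mH and $C=2.2$ mF.
- The load has $Y_{\rm L}=0.1$ S and $P_{\rm L}=100$ W at $V^*=49.7$ V, so $g\approx0.0595$ S.
- The cable has $\rho\approx13.63\ \mathrm s^{-1}$.

The table lists peaks in volts per ampere, rounded outwards, for sufficiently small $\alpha$ and $\varepsilon$.

| Latency | Plug-and-play lower bound (6) | Plug-and-play upper bound (12) | Stand-alone upper bound (Remark 1) |
|---|---|---|---|
| 200 µs | 0.530 | 0.582 | 0.091 |
| 100 µs | 0.426 | 0.453 | 0.046 |
| 10 µs | 0.155 | 0.159 | 0.0046 |

At 100 µs, the plug-and-play requirement raises the best linear peak by a factor of more than nine. The simulation in [1] shows about 0.6 V for a step of about 1 A. That experiment uses a connected grid without latency, so the comparison is only indicative. Its peak is nevertheless close to the best worst-case value that linear control can guarantee at 200 µs.

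## VII. Conclusion

For small latency and $g\ge0$, the least small-signal load-step peak of linear plug-and-play control is asymptotically that of a lossless LC filter with inverse inductance $1/L+2(g+C\rho)/T$. Stability alone forces this limit, and an explicit controller with IA attains it. Passivating controllers obey the corresponding limit with $\rho=0$, even if they are nonlinear or time-varying.

Three questions remain open. The linear lower bound uses arbitrarily short lines or unbounded node degrees, and restricting both may permit smaller peaks. The matching controller uses exact local parameters and comes with no quantitative damping guarantee. Finally, our bounds do not cover nonlinear or time-varying controllers that are not passivating.
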